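# A Formulation with Constant Integrality Gap for the Heterogeneous Vehicle Routing Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study vehicle routing with unsplittable demands, distances that satisfy the triangle inequality, and an unlimited supply of vehicles of several capacities and fixed costs. Yaman compared the linear programming bounds of six polynomial-size formulations of this problem. We show that the best of these bounds can fall below the optimum by a factor linear in the number of nodes, even with her valid inequalities. We give a seventh polynomial-size formulation that dominates all six and has integrality gap at most 5 for symmetric distances. Its gap remains bounded by an absolute constant when distances are asymmetric and each vehicle type has its own cost per unit distance.

**Key words.** Heterogeneous vehicle routing problem – Mix fleet – Multicommodity flows – Integrality gap – Tour partitioning

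## 1. Introduction

In the heterogeneous vehicle routing problem (*HVRP*), vehicles based at an origin must serve $n$ demand nodes. Each vehicle type has a capacity and a fixed cost and is available in any number. Every node must receive its whole demand from one trip, and no trip may carry more than the capacity of its vehicle. The objective is the sum of the fixed costs and the distance traveled. With one vehicle type, this is the capacitated vehicle routing problem (*CVRP*).

The problem goes back to Golden et al. [10]. Yaman [23] gives four formulations with Miller-Tucker-Zemlin (MTZ) constraints and two with flows. Her main results order their linear programming (LP) bounds:
$$LP_1\le LP_2\le LP_3\le LP_4\le LP_6,\qquad LP_3\le LP_5\le LP_6 .$$
These results do not bound the distance from $LP_6$ to the optimal value $OPT$.

Baldacci et al. [2] later gave a two-commodity formulation with further valid inequalities. Letchford and Salazar-González [15] strengthened the multicommodity formulations of the *CVRP*, and Leggieri and Haouari [14] derived lifted polynomial-size formulations of both problems. Column generation bounds are developed by Baldacci and Mingozzi [3] and Pessoa et al. [18].

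Worst-case guarantees are known for related problems. For the symmetric *CVRP*, the heuristic of Altinkemer and Gavish [1] has ratio $7/2$, which has since been lowered (see [7] and [24]). Gørtz et al. [11] and Li [16] minimize the makespan for vehicles of different speeds and equal capacity. For the *HVRP* with unsplittable demands and arbitrary capacities and fixed costs, we know of no earlier constant bound on the integrality gap of a formulation, and of no constant-factor approximation algorithm.

This paper makes three contributions, all under the triangle inequality.

First, we show that $OPT/LP_6$ can be as large as $(n+4)/5$, even after the valid inequalities of [23] and the lifted constraints of her strongest MTZ formulation are added.

Second, we extend the hierarchy by a polynomial-size formulation whose bound satisfies
$$LP_6\le LP_7\le OPT\le 5\,LP_7$$
for symmetric distances. The proof gives a polynomial-time 5-approximation algorithm. For asymmetric distances the factor is below 40.

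Third, we prove that the gap of the same formulation is bounded by an absolute constant when the cost per unit distance also depends on the vehicle type.

The added constraints are the multicommodity flows of Wong [22], written for each vehicle type. What is new is the analysis. It builds on tour partitioning [1], the radial bound of Haimovich and Rinnooy Kan [12], and randomly shifted geometric grids as in Goemans and Kleinberg [9]. Grouping nodes by their distance from the origin also appears in [11] and [16], and [16] concatenates the resulting tours before splitting them.

Section 2 fixes the notation and states two results from the literature. Section 3 gives the formulation and the instances on which the earlier bounds fail. Section 4 bounds the integrality gap, and Section 5 treats different variable costs. Section 6 closes with some remarks.

## 2. Preliminaries

The origin is node $0$, the demand nodes form $N=\{1,\dots,n\}$, and $N_0=N\cup\{0\}$. Demands $q_i$ are positive integers, $q_0=0$, and $q(S)=\sum_{i\in S}q_i$. Type $k\in K$ has capacity $Q_k>0$ and fixed cost $F_k\ge0$. Let $K_i=\{k:q_i\le Q_k\}$, which we assume nonempty, and let $N_k=\{i\in N:q_i\le Q_k\}$. The arcs available to type $k$ are
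$$A_k=\{(i,j): i,j\in N_k\cup\{0\},\ i\ne j,\ q_i+q_j\le Q_k\}.$$
Outside Section 5, dominated types are removed, so that $Q_1>\dots>Q_{|K|}$ and $F_1>\dots>F_{|K|}$. All data are rational, and the objective weights used in [23] are absorbed into them.

The distances $d_{ij}\ge 0$ satisfy the triangle inequality, with $d_{ii}=0$. They may be asymmetric. Put $\ell_i=d_{0i}+d_{i0}$. Since $d_{0v}\le d_{0u}+d_{uv}$ and $d_{u0}\le d_{uv}+d_{v0}$, the cost of inserting a visit to the origin between $u$ and $v$ satisfies
$$d_{u0}+d_{0v}-d_{uv}\le\min\{\ell_u,\ell_v\}.\tag{1}$$

A *tour* of $S\subseteq N$ is a cycle on $S\cup\{0\}$, with no capacity restriction. We write $\delta^-(S)$ for the set of arcs entering $S$.

Let $\alpha\ge3/2$ be an upper bound on the integrality gap of the subtour relaxation of the traveling salesman problem. For symmetric distances we take $\alpha=3/2$, and Christofides' algorithm finds a tour within this factor of the LP value (Wolsey [21]; see [8] for the relaxation without degree constraints). For asymmetric distances one may take $\alpha=22$ (Traub and Vygen [19]), or $\alpha=15$ by a recent preprint of Vygen [20].

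**Lemma 1.** *Let $T\subseteq N$, and let $x\ge0$ be a rational circulation on $N_0$ with $x(\delta^-(S))\ge1$ for every $S\subseteq N$ that meets $T$. Then $T$ has a tour of length at most $\alpha\sum d_{ij}x_{ij}$.*

*Proof.* For $T=N$ this is the definition of $\alpha$. In an Eulerian digraph, the arcs at a node can be split off in pairs while preserving all local arc-connectivities between the other nodes (Frank [6], Jackson [13]). Scale $x$ to integers and apply this at each node of $N\setminus T$. The length does not increase, and scaling back gives a feasible point of the subtour relaxation on $T\cup\{0\}$. □

The next result is needed only in Section 5. An *orthant* is a set $\{p\in\mathbb R^3:p\le o\}$.

**Lemma 2** (Chan et al. [4]). *There is an absolute constant $\gamma$ with the following property. Take finitely many points of $\mathbb R^3$ with weights $w_p\ge0$, a finite family of orthants, and numbers $x_p\ge0$ that sum to at least 1 in each orthant. Then some set of points of weight at most $\gamma\sum w_px_p$ meets every orthant.*

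This is a case of their LP-relative bound for weighted set cover by halfspaces in $\mathbb R^3$. Indeed, once coordinates are replaced by their ranks, $p\le o$ is equivalent to $\sum_{j=1}^3 4^{p_j}4^{-o_j}\le3$.

## 3. A Multicommodity Flow Formulation

Let $y_{ijk}$ indicate that type $k$ uses arc $(i,j)$, and let $z_{ik}$ indicate that it serves node $i$. Let $t_k$ be the number of trips of type $k$, and let $g_{ijk}$ be the load carried on $(i,j)$. Variables with inadmissible indices are zero. With $D_k=\sum_{(i,j)\in A_k}d_{ij}y_{ijk}$, formulation $HVRP_6$ of [23] minimizes $\sum_k(F_kt_k+D_k)$ over binary $y$ subject to

$$\sum_{k\in K_i}z_{ik}=1\qquad \forall i\in N\tag{2}$$
$$\sum_j y_{jik}=\sum_j y_{ijk}=z_{ik}\qquad\forall k\in K,\ i\in N_k\tag{3}$$
$$\sum_j y_{0jk}=\sum_j y_{j0k}=t_k\qquad\forall k\in K\tag{4}$$
$$\sum_j g_{jik}-\sum_j g_{ijk}=q_iz_{ik}\qquad\forall k\in K,\ i\in N_k\tag{5}$$
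$$q_jy_{ijk}\le g_{ijk}\le(Q_k-q_i)y_{ijk}\qquad\forall k\in K,\ (i,j)\in A_k,\tag{6}$$

and $g_{i0k}=0$. The variables $a_{ik}$ and $b_{ik}$ of [23] are our $y_{i0k}$ and $z_{ik}-y_{i0k}$.

Formulation $HVRP_7$ adds, for each $k\in K$ and $p\in N_k$, a flow of value $z_{pk}$ from the origin to $p$:

$$\sum_jh^p_{jik}-\sum_jh^p_{ijk}=\begin{cases}z_{pk}&\text{if }i=p\\0&\text{otherwise}\end{cases}\qquad\forall i\in N_k\tag{7}$$
$$0\le h^p_{ijk}\le y_{ijk}\qquad\forall(i,j)\in A_k.\tag{8}$$

These constraints are valid, because in an integer solution the flow can follow the trip that serves $p$. The formulation has $O(n^3|K|)$ variables and constraints.

### 3.1. Linear Programming Relaxation

Let $LP_7$ be the LP bound of $HVRP_7$. For a set $B$ of arcs, put $Y^k(B)=\sum_{(i,j)\in B}y_{ijk}$.

**Lemma 3.** *For each $k\in K$, every solution of the LP relaxation of $HVRP_7$ satisfies*
$$Y^k(\delta^-(S))\ge z_{pk}\quad(p\in S\subseteq N),\qquad\text{in particular}\quad t_k\ge z_{pk},\tag{9}$$
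$$Q_kt_k\ge\sum_iq_iz_{ik},\qquad Q_kD_k\ge\sum_iq_i\ell_iz_{ik}.\tag{10}$$

*Proof.* Summing (7) over $S\cap N_k$ and using (8) gives (9). Summing (5) over $N_k$ and using (6) gives the first inequality of (10).

For the second, let $\bar g_{ijk}=Q_ky_{ijk}-g_{ijk}\ge0$. Node $i\in N_k$ has net inflow $q_iz_{ik}$ under $g$. By (3), it has net outflow $q_iz_{ik}$ under $\bar g$. As $d_{ij}\ge d_{0j}-d_{0i}$ and $d_{ij}\ge d_{i0}-d_{j0}$, we get
$$\sum_{(i,j)} d_{ij}g_{ijk}\ge\sum_id_{0i}q_iz_{ik},\qquad \sum_{(i,j)} d_{ij}\bar g_{ijk}\ge\sum_id_{i0}q_iz_{ik}.$$
The left sides add up to $Q_kD_k$. □

### 3.2. Valid Inequalities

We now show that the inequalities of [23] cannot take the place of (7) and (8). Let $LP_6^+$ be the LP bound of $HVRP_6$ with all of the following added.

(a) Every inequality valid for the integer vectors $t$ with $\sum_kQ_kt_k\ge q(N)$ and $0\le t_k\le|N_k|$.

(b) Every inequality in the variables $\sum_ky_{ijk}$ that is valid for the *CVRP* with capacity $Q_1$.

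(c) The type-dependent subtour elimination inequalities of [23, Section 3.2.2].

(d) The strengthened multistar inequalities
$$\sum_{(i,j)\in\delta^-(S)}\min\{Q_k-q_i,\ q(S)+\mu\}\,y_{ijk}\ge\sum_{j\in S}q_jz_{jk}+\sum_{i\in S,\ j\in N\setminus S}q_jy_{ijk}$$
for $k\in K$ and $S\subseteq N$. Here $\mu$ is the largest demand of a node of $N\setminus S$ reached from $S$ by an arc of $A_k$, or $0$ if there is none.

(e) The lifted MTZ constraints of $HVRP_4$. For $i,j\in N_k$, with $(i,j)\in A_k$ in the last line, these are
$$v_{ik}\ge q_iz_{ik}+\sum_pq_py_{pik},$$
$$v_{ik}\le Q_kz_{ik}-\sum_pq_py_{ipk}-\Big(Q_k-q_i-\max_{(i,p)\in A_k}q_p\Big)y_{0ik},$$
$$v_{jk}\ge v_{ik}+q_jz_{jk}-Q_k(z_{ik}-y_{ijk})+(Q_k-q_i-q_j)y_{jik}.$$

Together with the constraints of $HVRP_6$, families (a)–(d) imply all the inequalities of [23, Section 3.2].

**Proposition 1.** *For every integer $R\ge3$, there is a symmetric instance with two vehicle types and $n=5R-4$ on which $OPT=LP_7=1$ and $LP_6^+\le 5/(n+4)$.*

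*Proof.* Take $m=5(R-1)$ nodes of unit demand and one node $b$ of demand 3. All distances are zero. Let $(Q_1,F_1)=(m+3,1)$ and $(Q_2,F_2)=(2,0)$. One trip of type 1 is feasible, and (9) gives $t_1\ge z_{b1}=1$. So $OPT=LP_7=1$.

Consider the walks $0,b,j_1,j_2,b,j_3,j_4,b,\dots,b,0$ that visit $b$ exactly $R$ times and use $2(R-1)$ distinct unit nodes. Counting repeated visits, each has load $5R-2=Q_1$. Spread a total weight $1/R$ evenly over these walks on type 1, and let $g$ record the remaining load. Complete the service of the unit nodes by single-node trips of type 2. With $w=1/(m+5)$, we obtain for distinct unit nodes $j,j'$
$$y_{0b1}=y_{b01}=5w,\quad y_{bj1}=y_{jb1}=w,\quad y_{jj'1}=\frac w{m-1},\quad z_{j1}=2w,\quad z_{j2}=1-2w .$$
This point satisfies (2)–(6) and costs $5w=5/(n+4)$. We check the five families.

(a) The vector $t$ lies in $[0,1]\times[m-2,m]$. All four corners are feasible, since $m\ge10$.

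(b) With probability $mw$, take a trip $0,j_1,j_2,b,j_3,0$ on three random distinct unit nodes and serve the other nodes singly. Otherwise serve every node singly. The expected arc vector is $\sum_ky_{ijk}$.

(c) We have $Q_1=q(N)$, and type 2 uses no arc between demand nodes. So the inequalities involving type 1 reduce to the condition that the flow inside $S$ is at most $|S|-1$, which follows from (b). Those for type 2 alone concern sets $S$ of unit nodes and read
$$0\le|S|-\lceil|S|/2\rceil,\qquad |S|-\Delta\ge\lceil|S|/2\rceil(1-\Delta),$$
where $\Delta=|S|-\sum_{i\in S}z_{i2}\ge0$. Both hold.

(d) For $k=2$, all flow enters $S$ from the origin with coefficient at least 1, and the last sum vanishes. For $k=1$, let $S\neq\emptyset$ contain $s$ unit nodes, and put $I=Y^1(\delta^-(S))$. The last sum is at most $\mu I$. There are four cases.

- If $b\in S$ and $s\ge m-1$, the coefficients are $Q_1-q_i$, and the inequality follows from (5) and (6).
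- If $b\in S$ and $s\le m-2$, the coefficients are $q(S)+\mu$, and $I\ge(5+m-s)w$. Hence $q(S)I\ge(15+3m+2s+s(m-s))w\ge3+2sw$, which suffices.
- If $b\notin S$ and $s\le4$, the coefficients are $s+\mu$, and $I\ge2w$. Hence $sI\ge2sw$.
- If $b\notin S$ and $s\ge5$, the coefficients are at least $s$, and $I\ge sw$. Hence $(s-3)I\ge2sw$.

(e) Take $v_{b1}=4$, $v_{j1}=6w$ and $v_{j2}=1-2w$. The constraints for type 2 hold by direct substitution. For type 1, the first two lines read
$$3+mw\le4\le m+3-(6m-5)w,\qquad 6w\le6w\le(2Q_1-4)w.$$
On the arcs $(b,j)$, $(j,b)$ and $(j,j')$, the third line has slack $(Q_1-4)(1-2w)$, $1-2w$ and $(2Q_1-2)(w-\frac w{m-1})$, respectively. All are nonnegative. □

The point above is a combination of $q$-routes without 2-cycles. The same lower bound on the gap therefore holds for the pseudo-polynomial $q$-route relaxation (see [18]) strengthened by (a)–(e).

## 4. The Integrality Gap

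The LP solution assigns types to nodes fractionally. After these assignments are rounded, nearby nodes may have unrelated types, and one tour per type may be far too long. We therefore reassign types according to the distance from the origin. We must also avoid paying for one partly filled vehicle of every type, and we deal with this first.

### 4.1. Splitting tours of different types

**Lemma 4.** *Let $S\subseteq N$ be partitioned into tours of total length $\Lambda$. Give each tour a type, and suppose that the type $\lambda(i)$ of the tour containing $i$ belongs to $K_i$. Suppose also that, among these types, capacities and fixed costs are ordered in the same way. Put $\beta_i=q_i/Q_{\lambda(i)}$, and let $S'$ be the set of nodes that are alone on their tours. Then $S$ can be served by these types at cost at most*
$$\Lambda+\max_{i\in S}F_{\lambda(i)}+2\sum_{i\in S}\beta_iF_{\lambda(i)}+2\sum_{i\in S\setminus S'}\beta_i\ell_i .$$

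*Proof.* Concatenate the tours in nondecreasing order of capacity. In the resulting order, give the nodes consecutive half-open intervals of lengths $\beta_i$ on the real line. Draw $\zeta$ uniformly from $[0,1)$, and mark a node if its interval meets $\zeta+\mathbb Z$. Node $i$ is marked with probability $\beta_i$.

Serve each marked node $i$ alone with type $\lambda(i)$. Serve each maximal run of unmarked nodes by one trip, using the type of its last node. This type has the largest capacity in the run, and the numbers $\beta_i$ of the run sum to at most 1. So the trip is feasible.

A run followed by a marked node $i$ has fixed cost at most $F_{\lambda(i)}$. At most one run is not followed by a marked node. The fixed costs therefore total at most $\max_iF_{\lambda(i)}$ plus $2F_{\lambda(i)}$ for each marked $i$.

The trips arise from the concatenated walk by inserting the origin before and after each marked node, and then shortcutting. By (1), the insertions for $i$ cost at most $2\ell_i$. They cost nothing if $i\in S'$. Taking expectations proves the bound. □

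### 4.2. Choosing types by distance

The best cost per unit of capacity is a concave function of the trip length. Choosing a type at a nearby length replaces this function by one of its tangents. The next lemma bounds the loss.

**Lemma 5.** *Let $\pi$ be a nonnegative, nondecreasing, concave function on $[0,\infty)$ with finitely many linear pieces, and let $\ell>0$. Let $\ln(\tau/\ell)$ be uniform on $(-\ln6,\ln\frac72]$, and put $P=\pi(\tau)+\pi'(\tau)(\ell-\tau)$. Then*
$$2\,\mathbb E[P]-\pi(\ell)\le2\pi(3\ell/4).$$

*Proof.* Scale so that $\ell=1$. Both sides are linear in $\pi$, and $\pi$ is a nonnegative combination of the functions $1$, $u$ and $\min\{u,s\}$ with $s>0$. The claim is immediate for the first two. For $\pi(u)=\min\{u,s\}$, the right side is $\min\{3/2,2s\}$. Also, $P=1$ if $\tau<s$, and $P=s$ if $\tau>s$.

For $x\ge1$ and $c<2$, the inequality $\ln x\ge2-e/x$ gives
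$$(x-1)(c-\ln x)\le(x-1)\big(e/x-(2-c)\big)\le\big(\sqrt e-\sqrt{2-c}\big)^2.\tag{11}$$
The last expression is below $3/4$ for $c=4/3$, and below $3/2$ for $c=9/5$. Note that $\ln\frac72<\frac43$, $\ln6<\frac95$ and $\ln21>3$.

Suppose $s\ge1$. The left side is $1+2(s-1)\Pr(\tau>s)$, and $\Pr(\tau>s)\le\frac13(\frac43-\ln s)^+$. By (11), the left side is at most $3/2$.

Suppose $s<1$, and put $x=1/s$. The left side is
$$s+2(1-s)\Pr(\tau<s)=s\big(1+2(x-1)\Pr(\tau<s)\big),$$
and $\Pr(\tau<s)\le\frac13(\frac95-\ln x)^+$. By (11), the left side is at most $2s$. This settles the case $s\le3/4$. For $s>3/4$, the left side is at most $2-s<3/2$. □

**Proposition 2.** *Let $S\subseteq N$ have a tour of length $L$, and let $\kappa(i)\in K_i$ be given for each $i\in S$. Put*
$$\varphi_i=\frac{q_iF_{\kappa(i)}}{Q_{\kappa(i)}},\qquad\psi_i=\frac{q_i\ell_i}{Q_{\kappa(i)}}.$$
*Then $S$ can be served, using only types in $\kappa(S)$, at cost at most*
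$$\frac53L+\max_{i\in S}F_{\kappa(i)}+\sum_{i\in S}\Big(4\varphi_i+\frac52\psi_i\Big).$$
*No ordering of the types is assumed.*

*Proof.* If distinct $k,k'\in\kappa(S)$ satisfy $Q_k\le Q_{k'}$ and $F_k\ge F_{k'}$, replacing $k$ by $k'$ does not increase the bound. So we may assume that capacities and fixed costs in $\kappa(S)$ are ordered in the same way. Define
$$\pi(u)=\min_{k\in\kappa(S)}\frac{F_k+u}{Q_k},$$
and let $k(u)$ be a minimizer. Shortcut the nodes with $\ell_i=0$ out of the tour.

Draw $\theta$ uniformly from $[0,1)$, and consider the grid $\{21^{\theta+j}:j\in\mathbb Z\}$. Each remaining node has a unique grid point $\tau_i$ with $1/6<\tau_i/\ell_i\le7/2$. This point is distributed as in Lemma 5. Insert the origin between consecutive demand nodes $u,v$ whenever $\tau_u\ne\tau_v$.

Such an insertion has probability at most $\frac13|\ln(\ell_u/\ell_v)|$. By (1), its expected cost is at most
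$$\tfrac13\min\{\ell_u,\ell_v\}\,|\ln(\ell_u/\ell_v)|\le\tfrac13|\ell_u-\ell_v| .$$
Now
$$\ell_v-\ell_u=(d_{uv}+d_{v0}-d_{u0})-(d_{uv}+d_{0u}-d_{0v}).$$
Both brackets are nonnegative, and each sums to the length of the tour over its arcs. Hence $\sum|\ell_u-\ell_v|\le2L$. The insertions thus produce tours of expected total length at most $5L/3$.

On each of these tours $\tau_i$ is constant, and we give the tour type $k(\tau_i)$. Call $i$ *displaced* if $\ell_i=0$ or $q_i>Q_{k(\tau_i)}$. Remove each displaced node from its tour, and give it a tour of its own with length $\ell_i$ and type $\kappa(i)$. Apply Lemma 4.

For $\ell_i>0$, put $P_i=(F_{k(\tau_i)}+\ell_i)/Q_{k(\tau_i)}$. The cost of the solution is at most the length of the tours produced by the insertions, plus $\max_iF_{\kappa(i)}$, plus one charge per node:

- $2q_iP_i$ if $i$ is not displaced;
- $\ell_i+2\varphi_i$ if $i$ is displaced.

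If $\ell_i=0$, the charge is $2\varphi_i$, which is within the claimed bound. Let $\ell_i>0$. We have $\pi(\ell_i)\le P_i$ and $q_i\pi(\ell_i)\le\varphi_i+\psi_i$. If $i$ is displaced, then also $\ell_i\le q_i\ell_i/Q_{k(\tau_i)}\le q_iP_i$. In both cases, therefore, the charge is at most
$$q_i\big(2P_i-\pi(\ell_i)\big)+2\varphi_i+\psi_i .$$

With probability 1, $\tau_i$ is not a breakpoint of $\pi$, and then $P_i$ is the tangent value of Lemma 5. So the expectation of the first term is at most
$$2q_i\pi(3\ell_i/4)\le2\varphi_i+\tfrac32\psi_i.$$
The expected charge is thus at most $4\varphi_i+\frac52\psi_i$, and some value of $\theta$ gives the stated bound. □

### 4.3. Comparison with the optimal value

**Theorem 1.** *For every HVRP instance with an unlimited fleet and distances that satisfy the triangle inequality,*
$$\max\{LP_1,\dots,LP_6\}\le LP_7\le OPT\le\Big(\frac{5\alpha}3+\frac52\Big)LP_7 .$$
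*In particular, $OPT\le5\,LP_7$ for symmetric distances. For asymmetric distances, the factor is below $40$ by [19] and at most $27.5$ by [20].*

*Proof.* The maximum equals $LP_6$ by [23, Theorems 1, 3 and 4]. Since $HVRP_7$ adds valid constraints to $HVRP_6$, only the last inequality needs proof.

Take an optimal LP solution, and put $\Phi=\sum_kF_kt_k$ and $D=\sum_kD_k$. By (2) and (9), the circulation $\sum_ky_{ijk}$ sends at least one unit into every nonempty $S\subseteq N$. By Lemma 1, $N$ has a tour of length $L\le\alpha D$.

Draw one number $\xi$ uniformly from $(0,1]$. For each node $i$, let $\kappa(i)$ be the least $k$ with $z_{i1}+\dots+z_{ik}\ge\xi$. Then $\Pr(\kappa(i)=k)=z_{ik}$, and (10) gives
$$\mathbb E\sum_i\varphi_i\le\Phi,\qquad\mathbb E\sum_i\psi_i\le D .$$
Because all nodes use the same $\xi$, (9) gives
$$\Pr\big(\min_i\kappa(i)\le k\big)=\max_i\sum_{k'\le k}z_{ik'}\le\sum_{k'\le k}t_{k'} .$$
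With $F_{|K|+1}=0$, it follows that
$$\mathbb E\max_iF_{\kappa(i)}=\sum_k(F_k-F_{k+1})\Pr\big(\min_i\kappa(i)\le k\big)\le\Phi .$$
Applying Proposition 2 and taking expectations, we obtain
$$OPT\le5\Phi+\Big(\frac{5\alpha}3+\frac52\Big)D.$$
Since $\alpha\ge3/2$ and $\Phi+D=LP_7$, the theorem follows. □

**Corollary 1.** *Under the assumptions of Theorem 1 and with symmetric distances, a solution of cost at most $5\,LP_7$ can be found in deterministic polynomial time.*

*Proof.* Solve the LP, and compute the tour by Christofides' algorithm. The construction then depends on three numbers: $\xi$, $21^\theta$ and $\zeta$.

The assignment $\kappa$ changes at no more than $n|K|$ values of $\xi$. For fixed $\kappa$, the tours and their types change only when a grid point passes some $\ell_i/6$ or a breakpoint of $\pi$. This happens at $O(n+|K|)$ values of $21^\theta$. For fixed tours, the marks change at $O(n)$ values of $\zeta$.

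All these critical values are rational and of polynomial size. Try one value in each open interval between them and keep the cheapest solution. Its cost is at most the expected cost. □

The proof of Theorem 1 uses (9) only through $t_k\ge z_{pk}$ and the cut inequalities for $\sum_ky_{ijk}$. The same upper bound on the gap therefore holds for a formulation of size $O(n^3+n^2|K|)$. It consists of $HVRP_6$, the inequalities $t_k\ge z_{pk}$, and one unit flow to each node within the capacities $\sum_ky_{ijk}$.

The guarantee also holds for the set partitioning relaxation over feasible trips [3]. Each trip satisfies the homogeneous constraints (3)–(8), so the bound of that relaxation is at least $LP_7$.

## 5. Different Variable Costs

Suppose now that type $k$ pays a rate $r_k>0$ per unit distance. The constraints of $HVRP_7$ are unchanged, and the objective becomes $\sum_k(F_kt_k+r_kD_k)$. We assume no relation between $F_k$, $r_k$ and $Q_k$, and Lemma 3 still holds.

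The proof below uses the filtering idea of Lin and Vitter [17]. It also rounds rates geometrically, as Charikar et al. [5] do for multicast trees.

**Theorem 2.** *Consider the HVRP with an unlimited fleet, type-dependent rates $r_k>0$, and possibly asymmetric distances that satisfy the triangle inequality. Then*
$$OPT\le(96+22\alpha+8\gamma)\,LP_7,$$
*where $\gamma$ is the constant of Lemma 2.*

*Proof.* Fix an optimal LP solution, and round every rate up to a power of two. This does not decrease $OPT$. The LP solution now costs $Z=\sum_k(F_kt_k+r_kD_k)\le2LP_7$. Define
$$c_{ik}=\frac{q_i(F_k+r_k\ell_i)}{Q_k},\qquad B_i=\sum_kz_{ik}c_{ik}.$$
By (10), $\sum_iB_i\le Z$.

Let $\rho_i$ be the largest rate with $\sum_{k:r_k\ge\rho_i}z_{ik}\ge1/2$, and put
$$G_i=\{k\in K_i:\ r_k\le\rho_i,\ c_{ik}\le4B_i\}.$$
Types with $r_k>\rho_i$ carry less than half of the assignment of $i$. By Markov's inequality, types with $c_{ik}>4B_i$ carry at most a quarter. Hence
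$$\sum_{k\in G_i}t_k\ge\sum_{k\in G_i}z_{ik}\ge\frac14.\tag{12}$$

Let $r$ range over the powers of two between the smallest and the largest rate, and put $T_r=\{i:\rho_i\ge r\}$. By (9), Lemma 1 applies to $T_r$ and the circulation $2\sum_{k:r_k\ge r}y_{ijk}$. So $T_r$ has a tour of length $L_r\le2\alpha\sum_{k:r_k\ge r}D_k$. Summing the geometric series gives
$$\sum_rrL_r\le4\alpha Z .\tag{13}$$
By the triangle inequality, $\ell_i\le L_r$ for every $i\in T_r$.

We next assign to each node a type $\kappa(i)\in K_i$ and a power of two $r(i)$ such that
$$r_{\kappa(i)}\le r(i)\le\rho_i,\qquad\frac{q_i\big(F_{\kappa(i)}+r(i)\ell_i\big)}{Q_{\kappa(i)}}\le12B_i .\tag{14}$$

*Case 1: some $k\in G_i$ has $F_k\le\rho_i\ell_i$.* Set $\kappa(i)=k$. Let $r(i)$ be the least power of two with $r(i)\ge r_k$ and $r(i)\ell_i\ge F_k$. Then $r(i)\le\rho_i$, and either $r(i)=r_k$ or $r(i)\ell_i<2F_k$. Thus $F_k+r(i)\ell_i\le3(F_k+r_k\ell_i)$, and (14) holds. Moreover, $F_{\kappa(i)}\le r(i)L_{r(i)}$.

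*Case 2: every $k\in G_i$ has $F_k>\rho_i\ell_i$.* Then $B_i>0$. Define
$$O_i=\Big\{k:\ Q_k\ge\max\Big\{q_i,\frac{q_i\rho_i\ell_i}{4B_i}\Big\},\ \ r_k\le\rho_i,\ \ \frac{F_k}{Q_k}\le\frac{4B_i}{q_i}\Big\}.$$
Each $k\in G_i$ satisfies $Q_k\ge q_iF_k/(4B_i)\ge q_i\rho_i\ell_i/(4B_i)$, so $G_i\subseteq O_i$.

Represent type $k$ by the point $(-Q_k,r_k,F_k/Q_k)$ with weight $F_k$. Then each $O_i$ is the set of points in an orthant. By (12), Lemma 2 applies with $x=4t$. It gives a set $H\subseteq K$ that meets $O_i$ for every node of Case 2, with
$$\sum_{k\in H}F_k\le4\gamma Z .$$
Choose $\kappa(i)\in H\cap O_i$ and $r(i)=r_{\kappa(i)}$. The definition of $O_i$ gives $\kappa(i)\in K_i$ and $c_{i\kappa(i)}\le8B_i$, so (14) holds.

Finally, let $S_r=\{i:r(i)=r\}\subseteq T_r$. By the two cases, the largest fixed cost in $\kappa(S_r)$ is at most $rL_r+\sum_{k\in H:r_k=r}F_k$. Apply Proposition 2 to each nonempty $S_r$ with the distances $r\,d_{ij}$. Every type in $\kappa(S_r)$ has rate at most $r$, so the true cost is no larger than the bound obtained. By (14), $S_r$ is served at cost at most
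$$\frac83\,rL_r+\sum_{k\in H:r_k=r}F_k+48\sum_{i\in S_r}B_i .$$
Summing over $r$ and using (13) gives $OPT\le(11\alpha+4\gamma+48)Z$. Since $Z\le2LP_7$, the theorem follows. □

## 6. Concluding Remarks

One flow per node and vehicle type reduces the worst-case gap of the strongest formulation in [23] from at least linear in $n$ to a constant. The guarantees remain true when further valid inequalities are added, including families (a)–(d). We have not compared $LP_7$ with the bounds of [2] and [14], and we have not run computational experiments.

We do not know the exact gap of $HVRP_7$ for symmetric distances and equal rates, but its supremum lies between 2 and 5. For the lower bound, take unit demands, zero distances, and one type with capacity $n-1$ and fixed cost 1. Then $OPT=2$. Giving weight $1/(n-1)$ to one trip through each set of $n-1$ nodes shows that $LP_7\le n/(n-1)$.

The constant in Theorem 2 depends on Lemma 2 and has not been optimized. A direct argument with a small explicit constant would be of interest.
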